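\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\vect}{vec}

\title{An Elementary Proof of the Ridge Path Limit Theorem\\ for Linear Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Sengupta and Sowell (2019), the joint limit law of instrumental variables coefficients and a ridge tuning parameter chosen on a test sample. The original proof rests on a general theory of GMM estimation on a boundary. Here one linear combination of the moment conditions gives global identification, consistency and the root-$n$ rate together. The first order condition then shows that the estimator is exactly the projection of an asymptotically normal vector onto a half-space. The limit is also computed in closed form and compared with that of the two-step ridge path procedure.

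\medskip\noindent
KEYWORDS: Ridge regression, Sample splitting, GMM, Parameter on the boundary

\noindent JEL codes: C13, C26
\end{abstract}

\section{Introduction}

This paper gives a self-contained proof of Theorem 1 of Sengupta and Sowell (2019), henceforth SS. They shrink a linear instrumental variables (IV) estimator toward a prior on a training sample and choose the amount of shrinkage on a test sample. They then stack the first order conditions of both steps into a generalized method of moments (GMM) system. Their theorem says that the GMM estimator, centered and scaled, converges in distribution to the projection of a normal vector onto a half-space.

The argument in SS has two stages. A rate for the tuning parameter is obtained from two derivatives of the test sample criterion, following Ichimura (1993). Five high level assumptions are then checked so that Theorem 1 of Andrews (2002) can be applied. The proof below uses neither stage, and is simpler in three respects.

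First, the rate comes from algebra. Subtracting the test sample condition from a linear combination of the training sample conditions leaves the tuning parameter times a positive definite quadratic form. This locates every approximate root of the system. No uniform law of large numbers or separate identification argument is needed. It also supplies global identification, which does not follow from the nonsingular Jacobian that SS invoke for it.

Second, the objective function is never approximated, so there is no need to show that the minimizers of two nearby functions are close. The estimator's own first order condition is the condition that characterizes a projection.

Third, no theorem on extremum estimators is cited. The only probability used is the central limit theorem for iid vectors, Slutsky's lemma and the continuous mapping theorem. Appendices A and B contain the whole proof.

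Limits given by projection onto a cone go back to Chernoff (1954) and were developed by Self and Liang (1987), Geyer (1994) and Andrews (1999, 2002). Lee, Bhattacharya and Subba Rao (2026) make such limits explicit through optimality conditions, starting from a root-$n$ rate and a quadratic approximation. Two devices used below are borrowed. Bounding the moments at the estimator by the moments at the truth is standard, as in Pakes and Pollard (1989), where it gives a rate once consistency is known. Taking one Newton step from a constrained estimator to recover asymptotic normality is due to Ketz (2018), and the vector $\mathcal Z_n$ below is a Gauss--Newton version of that step. The contribution here is the elimination argument, and its combination with these devices into a direct proof.

Within the literature on tuning parameters, the approach of SS is continued in Sengupta and Sowell (2020) and Sowell and Sengupta (2021). All comments on SS in this paper concern the 2019 version. D{\ae}hlen, Hjort and Hob{\ae}k Haff (2026) treat tuning by training error and cross-validation as Z-estimation. Their Theorem 2(c) gives a two-branch limit for a truncated tuning parameter, assuming joint asymptotic normality of the untruncated estimators. Proposition 1(ii) below has the same form.

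Section 2 sets out the model and the moment conditions. Section 3 states the theorem and a closed form for its limit. Section 4 compares the closed form with the simulations in SS, and Section 5 offers closing remarks.

\section{Ridge Path Estimator and Its Moment Conditions}

For $i=1,\dots,n$ let
\[
y_i=x_i'\beta_0+\varepsilon_i,\qquad x_i=\Gamma_0'z_i+u_i,
\]
with $k$ regressors and $m\ge k$ instruments. Given a prior $\beta^p$, write
\[
R_z=E[z_iz_i'],\qquad S_0=R_z\Gamma_0,\qquad A=\Gamma_0'R_z\Gamma_0,\qquad d=\beta^p-\beta_0 .
\]
Sample 1 (training) consists of the first $n_1=\lfloor\tau n\rfloor$ observations, and sample 2 (test) of the other $n_2=n-n_1$. Put $\tau_1=\tau$ and $\tau_2=1-\tau$. Let $\bar R_j$, $\bar S_j$ and $\bar e_j$ be the averages of $z_iz_i'$, $z_ix_i'$ and $z_i\varepsilon_i$ over sample $j$. The vector $\bar\mu$ lists the entries of these six averages, and $\mu_0$ lists their population values $R_z$, $S_0$ and $0$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $t_+=\max(t,0)$. ``With probability approaching one'' is abbreviated w.p.a.1.

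Let $\bar\beta_j$ be the two-stage least squares estimator on sample $j$, and let $\bar A_j=\bar S_j'\bar R_j^{-1}\bar S_j$. The ridge path of the training sample is
\begin{equation}\label{path}
\beta(\alpha)=\bar\beta_1+\alpha v(\alpha),\qquad
v(\alpha)=(\bar A_1+\alpha I)^{-1}(\beta^p-\bar\beta_1),\qquad \alpha\ge0 .
\end{equation}
The \emph{two-step} procedure chooses $\tilde\alpha\in[0,\infty)$ to minimize the test sample IV criterion along this path, and reports $\tilde\beta=\beta(\tilde\alpha)$.

The GMM formulation of SS has the parameter
\[
\theta=\big(\vech(R_1)',\ \vect(S_1)',\ \beta',\ \alpha,\ \vech(R_2)',\ \vect(S_2)'\big)' .
\]
Its population value $\theta_0$ has $R_j=R_z$, $S_j=S_0$, $\beta=\beta_0$ and $\alpha=0$. Abbreviate
\[
b=\beta-\beta_0,\qquad p=\beta^p-\beta=d-b,\qquad A_1=S_1'R_1^{-1}S_1,\qquad w=(A_1+\alpha I)^{-1}p .
\]
The average of $z_i(y_i-x_i'\beta)$ over sample $j$ is $\bar e_j-\bar S_jb$, so the moment conditions are
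\begin{equation}\label{moments}
H_n(\theta)=T_nF(\theta,\bar\mu),\qquad
F(\theta,\bar\mu)=\begin{bmatrix}
\vech(R_1-\bar R_1)\\
\vect(S_1-\bar S_1)\\
S_1'R_1^{-1}(\bar e_1-\bar S_1b)-s\alpha p\\
w'S_2'R_2^{-1}(\bar e_2-\bar S_2b)\\
\vech(R_2-\bar R_2)\\
\vect(S_2-\bar S_2)
\end{bmatrix}.
\end{equation}
The diagonal matrix $T_n$ multiplies the first three blocks by $n_1/n$ and the last three by $n_2/n$. Its limit is denoted $T$.

With $s=1$, system \eqref{moments} is exactly equation (14) of SS. The first order condition for the path, their equation (10), corresponds instead to $s=-1$. Everything below holds for either sign. As in SS, the estimator in the theorem is
\[
\hat\theta=\argmin_{\theta\in\Theta}\ H_n(\theta)'H_n(\theta).
\]
Any measurable choice of minimizer may be used, and $\hat\theta$ is an arbitrary point of $\Theta$ when there is none.

\section{Asymptotic Behavior}

The assumptions are those of SS.

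\begin{assumption}
The instruments $z_i$ are iid, $E|z_i|^4<\infty$, and $R_z$ is nonsingular.
\end{assumption}

\begin{assumption}
Given the instruments, the errors $(\varepsilon_i,u_i')'$ are iid draws from a fixed law with mean zero and nonsingular covariance matrix. The variance of $\varepsilon_i$ is $\sigma_\varepsilon^2$.
\end{assumption}

\begin{assumption}
For positive finite constants $B_1,\dots,B_4$, the space $\Theta$ consists of the $\theta$ for which each $R_j$ is symmetric with eigenvalues in $[1/B_1,B_1]$, the entries of $\beta$ lie in $[-B_2,B_2]$, each $R_j^{-1}S_j$ has rank $k$ and entries in $[-B_3,B_3]$, and $0\le\alpha\le B_4$.
\end{assumption}

Two conventions are implicit in the statement and proof in SS, and are maintained throughout. The first is that $d\ne0$ and $0<\tau<1$. Otherwise the matrix $M_0$ below is singular and the limit in the theorem is undefined. The second is that $\alpha\ge0$ is the only constraint that binds at $\theta_0\in\Theta$.\footnote{This cannot be dropped. If the first entry of $\beta_0$ equals $B_2$, then the first entry of $\hat\beta-\beta_0$ is never positive. The corresponding entry of $\hat\lambda$ is positive with positive probability, by the formula in Proposition 1(i).} Thus $\Theta$ coincides near $\theta_0$ with $\theta_0+\Lambda$, where
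\[
\Lambda=\{\lambda:\iota'\lambda\ge0\}
\]
and $\iota$ is the unit vector that selects the $\alpha$ coordinate.

Under Assumptions 1 and 2, $\bar\mu$ consists of averages of iid terms with finite variance over two independent samples. Hence $\sqrt n(\bar\mu-\mu_0)$ has a centered normal limit. So does $\sqrt nH_n(\theta_0)$, because $F(\theta_0,\bar\mu)$ is a fixed linear function of $\bar\mu-\mu_0$.

The first result says that an approximate root of the system, wherever it is sought in $\Theta$, is close to $\theta_0$.

\begin{lemma}
Under Assumptions 1--3, every random sequence $\theta_n\in\Theta$ with $H_n(\theta_n)=O_p(n^{-1/2})$ satisfies $\theta_n-\theta_0=O_p(n^{-1/2})$. The minimum defining $\hat\theta$ is attained w.p.a.1, and both $H_n(\hat\theta)$ and $\hat\theta-\theta_0$ are $O_p(n^{-1/2})$.
\end{lemma}

All proofs are in the appendix. Let $M_0=\lim_n E[\partial H_n(\theta_0)/\partial\theta']$, which Appendix B shows to be nonsingular. Let $\mathcal Z$ be the normal limit in distribution of $-M_0^{-1}\sqrt nH_n(\theta_0)$.

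\begin{theorem}[Sengupta and Sowell, 2019]
Under Assumptions 1--3,
\[
\sqrt n(\hat\theta-\theta_0)\ \to_d\ \hat\lambda=\argmin_{\lambda\in\Lambda}\ (\mathcal Z-\lambda)'M_0'M_0(\mathcal Z-\lambda).
\]
\end{theorem}

The rest of this section is not needed for the proof of Theorem 1. It makes the limit explicit and relates it to the two-step procedure. Let $U_1$ and $U_2$ be independent with $U_j\sim N(0,\sigma_\varepsilon^2A^{-1}/\tau_j)$, and put
\[
\kappa=d'A^{-1}d,\qquad
W=\frac{d'(U_2-U_1)}{\kappa}\sim N\Big(0,\frac{\sigma_\varepsilon^2}{\tau_1\tau_2\kappa}\Big),\qquad
q=\frac{\tau_2^2\kappa}{\tau_1^2+\tau_2^2\,d'A^{-2}d}\,A^{-2}d .
\]

\begin{proposition}
Under Assumptions 1--3:
\begin{enumerate}
\item[(i)] The $(\beta,\alpha)$ coordinates of $\hat\lambda$ are distributed as
\[
\begin{cases}
(U_1+WA^{-1}d,\ |W|)&\text{if } sW\le0,\\
(U_1+Wq,\ 0)&\text{if } sW>0,
\end{cases}
\]
and $P(\hat\alpha=0)\to1/2$.
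\item[(ii)] The two-step estimator exists w.p.a.1,
\[
\sqrt n(\tilde\beta-\beta_0,\ \tilde\alpha)\ \to_d\ (U_1+W_+A^{-1}d,\ W_+),
\]
and $P(\tilde\alpha=0)\to1/2$.
\end{enumerate}
\end{proposition}

The statements about the probability of an exact zero do not follow from convergence in distribution alone. Part (ii) also contains Lemma 1 of SS, which asserts that $\sqrt n\tilde\alpha=O_p(1)$.

SS treat the GMM and two-step estimators as one. Their tuning parameters do have the same limit law, but their coefficients do not. With $\omega=E[W_+]=\sigma_\varepsilon(2\pi\tau_1\tau_2\kappa)^{-1/2}$, the limit laws of the coefficients have means
\begin{equation}\label{means}
-s\,\omega(A^{-1}d-q)\quad\text{(GMM)},\qquad\qquad \omega A^{-1}d\quad\text{(two-step)} .
\end{equation}
Since $0<d'q<\kappa$, these vectors have different inner products with $d$ for either $s$. The difference arises on the boundary even when $s=-1$. There the two-step procedure solves the training equations exactly, while GMM trades them off against the test equation. Theorem 1 is therefore correct for the estimator $\hat\theta$ for which it is stated, and Proposition 1(ii) is the result that applies to $\tilde\beta$.

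\section{Small Sample Properties}

The simulations in SS use the two-step procedure, and so provide an informal check on \eqref{means}. Their design has $\tau=0.7$, $\sigma_\varepsilon=1$ and $A=\mathrm{diag}(2,\delta^2)$, where $\delta$ measures instrument strength. Table \ref{tab} sets their reported biases beside the means \eqref{means} divided by $\sqrt n$. No new simulations were run.

The two-step formula gives the correct sign in every case. It understates the size, and does best when the instruments are strong. The GMM limit with $s=1$ does not describe these biases, as the discussion above would suggest.

\begin{table}[ht]
\centering
\caption{Bias of the two coefficients for $n=500$ and $d=(1,1)'/\sqrt2$.}\label{tab}
\begin{tabular}{cccc}
\toprule
$\delta$ & Simulated (SS, Table 1) & Two-step limit & GMM limit, $s=1$\\
\midrule
1.00 & $(0.019,\ 0.036)$ & $(0.016,\ 0.032)$ & $(-0.015,\ -0.028)$\\
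0.50 & $(0.013,\ 0.087)$ & $(0.009,\ 0.073)$ & $(-0.008,\ -0.025)$\\
0.25 & $(0.013,\ 0.204)$ & $(0.005,\ 0.153)$ & $(-0.005,\ -0.002)$\\
0.10 & $(0.020,\ 0.479)$ & $(0.002,\ 0.388)$ & $(-0.002,\ \phantom{-}0.002)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The limit theorem of SS follows from one elimination between the moment conditions and one first order condition. The same reasoning gives the probability of no regularization and the limit law of the two-step procedure. The proofs use the data only through the mean of $\bar\mu$ and its central limit theorem. They require a fixed $d\neq0$ and a fixed nonsingular $A$, so priors local to the truth and weak instruments are not covered, just as in SS.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica}, 67, 1341--1383.
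\item Andrews, D. W. K. (2002). Generalized method of moments estimation when a parameter is on a boundary. \emph{Journal of Business \& Economic Statistics}, 20, 530--544.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Annals of Mathematical Statistics}, 25, 573--578.
\item D{\ae}hlen, I., Hjort, N. L., and Hob{\ae}k Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.
\item Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. \emph{Annals of Statistics}, 22, 1993--2010.
\item Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{Journal of Econometrics}, 58, 71--120.
\item Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. \emph{Journal of Econometrics}, 207, 285--306.
\item Lee, J., Bhattacharya, A., and Subba Rao, S. (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.
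\item Pakes, A., and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica}, 57, 1027--1057.
\item Self, S. G., and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{Journal of the American Statistical Association}, 82, 605--610.
\item Sengupta, N., and Sowell, F. (2019). The ridge path estimator for linear instrumental variables. arXiv:1908.09237.
\item Sengupta, N., and Sowell, F. (2020). On the asymptotic distribution of ridge regression estimators using training and test samples. \emph{Econometrics}, 8(4), 39.
\item Sowell, F., and Sengupta, N. (2021). Inference for the linear IV model ridge estimator using training and test samples. \emph{Stats}, 4, 725--744.
\end{list}

\appendix
\bigskip
\begin{center}\Large\textbf{APPENDIX}\end{center}

\section{Proof of Lemma 1}

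Put $r=n^{-1/2}$ and evaluate all functions of $\theta$ at $\theta_n$. Since $T$ is nonsingular, each block of $F$ in \eqref{moments} is $O_p(r)$. The four outer blocks give $R_j=R_z+O_p(r)$ and $S_j=S_0+O_p(r)$. Hence $A_1$ and both matrices $S_j'R_j^{-1}\bar S_j$ equal $A+O_p(r)$. The vectors $b$ and $p$ are bounded on $\Theta$. Also $w=O_p(1)$, because $A$ is positive definite and $\alpha\ge0$. The two middle blocks therefore read
\begin{equation}\label{two}
Ab+s\alpha p=O_p(r),\qquad w'Ab=O_p(r).
\end{equation}
Multiply the first relation by $w'$ and subtract the second. This leaves $\alpha\,w'p=O_p(r)$. But
\[
w'p=p'(A_1+\alpha I)^{-1}p\ \ge\ \frac{|p|^2}{\|A_1\|+B_4},
\]
and so
\begin{equation}\label{key}
\alpha|p|^2=O_p(r).
\end{equation}
Thus $|\alpha p|^2\le B_4\,\alpha|p|^2\to_p0$, and \eqref{two} gives $b\to_p0$, that is, $p\to_pd\ne0$. Now \eqref{key} gives $\alpha=O_p(r)$, and \eqref{two} gives $b=O_p(r)$. This proves the first claim.

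For existence, let $K$ be the part of $\Theta$ on which the entries of $R_1,S_1,R_2,S_2$ differ from their population values by at most $\eta$. For a small fixed $\eta>0$ the rank condition is automatic, so $K$ is compact, and $H_n$ is continuous on it. On $\Theta\setminus K$ the outer blocks give $|H_n(\theta)|\ge(\eta-|\bar\mu-\mu_0|)\min(n_1,n_2)/n$, which exceeds $|H_n(\theta_0)|$ w.p.a.1. On that event the minimum over $\Theta$ is attained in $K$, and $|H_n(\hat\theta)|\le|H_n(\theta_0)|=O_p(r)$. So the first claim applies to $\hat\theta$. \hfill$\blacksquare$

\section{Proof of Theorem 1}

\paragraph{The Jacobian.} The function $F$ is smooth near $(\theta_0,\mu_0)$ and affine in $\bar\mu$, and $E\bar\mu=\mu_0$. Hence $M_0=T\,\partial F(\theta_0,\mu_0)/\partial\theta'$. At $(\theta_0,\mu_0)$ the factors $\bar e_j-\bar S_jb$ and $\alpha$ in the middle blocks vanish, so only their derivatives survive the product rule:
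\begin{equation}\label{jac}
M_0=T\,\mathrm{diag}(I,D,I),\qquad D=-\begin{bmatrix}A&sd\\ d'&0\end{bmatrix}.
\end{equation}
This matrix is nonsingular, since $|\det D|=(d'A^{-1}d)\det A>0$. Put $V=(M_0'M_0)^{-1}$.

\paragraph{The projection.} Let $\Pi(\zeta)$ be the minimizer over $\lambda\in\Lambda$ of the strictly convex function $|M_0(\zeta-\lambda)|^2$. By its first order condition, $\lambda\in\Lambda$ equals $\Pi(\zeta)$ if and only if
\begin{equation}\label{kkt}
\lambda-\zeta=\nu V\iota\quad\text{for some }\nu\ge0\text{ with }\nu\,\iota'\lambda=0 .
\end{equation}
Solving gives $\Pi(\zeta)=\zeta+(-\iota'\zeta)_+\,V\iota/(\iota'V\iota)$, so $\Pi$ is continuous.

\paragraph{The estimator.} Put $\lambda_n=\sqrt n(\hat\theta-\theta_0)$, $h_n=\sqrt nH_n(\hat\theta)$ and $\hat M=\partial H_n(\hat\theta)/\partial\theta'$. By Lemma 1, $\lambda_n$ and $h_n$ are $O_p(1)$, and w.p.a.1 no constraint other than $\alpha\ge0$ binds at $\hat\theta$. The first order condition for $\hat\theta$ is then
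\[
\hat M'h_n=\nu\iota\quad\text{for some }\nu\ge0\text{ with }\nu\,\iota'\lambda_n=0 .
\]
Comparison with \eqref{kkt} gives, w.p.a.1, the exact identity
\begin{equation}\label{exact}
\lambda_n=\Pi(\mathcal Z_n),\qquad\text{where}\quad \mathcal Z_n=\lambda_n-V\hat M'h_n .
\end{equation}
Since $(\hat\theta,\bar\mu)\to_p(\theta_0,\mu_0)$, the Jacobian of $H_n$ converges in probability to $M_0$ uniformly on the segment from $\theta_0$ to $\hat\theta$. Hence $V\hat M'\to_pM_0^{-1}$, and integrating along the segment gives $h_n=\sqrt nH_n(\theta_0)+M_0\lambda_n+o_p(1)$. On substitution $\lambda_n$ cancels:
\[
\mathcal Z_n=\lambda_n-M_0^{-1}h_n+o_p(1)=-M_0^{-1}\sqrt nH_n(\theta_0)+o_p(1)\ \to_d\ \mathcal Z .
\]
By \eqref{exact} and the continuous mapping theorem, $\lambda_n\to_d\Pi(\mathcal Z)=\hat\lambda$. \hfill$\blacksquare$

\section{Proof of Proposition 1}

By the central limit theorem, $\sqrt nA^{-1}\Gamma_0'\bar e_j\to_dU_j$ jointly for $j=1,2$.

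\paragraph{Part (i).} The middle blocks of $\sqrt nH_n(\theta_0)$ converge to $\tau_1AU_1$ and $\tau_2d'U_2$. By the block structure in \eqref{jac}, the $(\beta,\alpha)$ coordinates of $\hat\lambda$ minimize
\[
\tau_1^2\,|A(U_1-b)-sad|^2+\tau_2^2\,\big(d'(U_2-b)\big)^2
\qquad\text{over } b\in\mathbb R^k,\ a\ge0 .
\]
Both terms vanish at $b=U_1+WA^{-1}d$, $a=-sW$. In particular $\iota'\mathcal Z=-sW$. If $sW\le0$, this point is feasible and is the minimizer. Otherwise convexity forces $a=0$, and the first order condition in $b$ is
\[
(\tau_1^2A^2+\tau_2^2dd')(b-U_1)=\tau_2^2\kappa Wd ,
\]
whose solution is $b=U_1+Wq$. Finally, \eqref{exact} gives $\sqrt n\hat\alpha=(\iota'\mathcal Z_n)_+$ w.p.a.1. Since $W$ is a nondegenerate centered normal variable, $P(\hat\alpha=0)\to P(-sW\le0)=1/2$.

\paragraph{Part (ii).} Note that $\bar A_j\to_pA$ and, jointly in $j$,
\[
\sqrt n(\bar\beta_j-\beta_0)=\bar A_j^{-1}\bar S_j'\bar R_j^{-1}\sqrt n\,\bar e_j\ \to_d\ U_j .
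\]
Put $\Delta=\bar\beta_2-\bar\beta_1$. Up to a term free of $\alpha$, the test sample IV criterion along the path \eqref{path} is
\[
Q(\alpha)=\tfrac12\big|\bar A_2^{1/2}\big(\alpha v(\alpha)-\Delta\big)\big|^2 .
\]
If $Q(\alpha)\le Q(0)$, the triangle inequality gives $|\bar A_2^{1/2}\alpha v(\alpha)|\le2|\bar A_2^{1/2}\Delta|$, and hence
\[
\frac{\alpha}{\|\bar A_1\|+\alpha}\,|\beta^p-\bar\beta_1|\ \le\ |\alpha v(\alpha)|\ \le\ 2\|\bar A_2^{-1/2}\|\,|\bar A_2^{1/2}\Delta| .
\]
The right side is $O_p(n^{-1/2})$ and does not depend on $\alpha$, while $|\beta^p-\bar\beta_1|\to_p|d|>0$. So w.p.a.1 all such $\alpha$ lie in an interval $[0,a_n]$ with $a_n=O_p(n^{-1/2})$. Thus $\tilde\alpha$ exists w.p.a.1 and $\tilde\alpha\to_p0$.

Differentiating once gives
\[
Q'(\tilde\alpha)=c'\big(\tilde\alpha v(\tilde\alpha)-\Delta\big),\qquad
c=\bar A_2\bar A_1(\bar A_1+\tilde\alpha I)^{-2}(\beta^p-\bar\beta_1).
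\]
Here $c\to_pd$ and $v(\tilde\alpha)\to_pA^{-1}d$, so $c'v(\tilde\alpha)\to_p\kappa>0$. At the minimum $Q'(\tilde\alpha)\ge0$, with equality if $\tilde\alpha>0$. Therefore, w.p.a.1,
\[
\sqrt n\tilde\alpha=(W_n)_+,\qquad\text{where}\quad W_n=\frac{c'\sqrt n\Delta}{c'v(\tilde\alpha)} .
\]
By Slutsky's lemma, $(\sqrt n(\bar\beta_1-\beta_0),W_n)\to_d(U_1,W)$. This gives $P(\tilde\alpha=0)\to1/2$, and the joint limit follows from $\tilde\beta=\bar\beta_1+\tilde\alpha v(\tilde\alpha)$. \hfill$\blacksquare$

\end{document}
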